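# A Kolmogorov–Rogozin Inequality and Local Limit Theorems for Randomized Orthogonal Array Sampling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $S$ be the sum of the values of a measurable function $f:[0,1]^d\to\mathbb R$ at the $n$ points of a randomized orthogonal array of strength $t$. The dimension and the index are fixed, and the array has no coincidence defect.

We bound the characteristic function of $S$ at every frequency. For index one, we deduce that the Kolmogorov–Rogozin inequality, with the rate of independent sampling and no moment assumption, holds for all arrays and integrands if and only if $t\le4$. For every strength and index it holds with an additional stretched exponential term. We also prove lattice and non-lattice local limit theorems under second moment, non-degeneracy and arithmetic conditions. For a fixed non-degenerate $f$ with a finite third moment, we obtain a non-uniform concentration inequality of order $n^{-1/2}$.

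**Keywords :** Orthogonal array sampling, concentration function, local limit theorem, Littlewood–Offord problem, random Latin square.

**2020 Mathematics Subject Classification :** 60E15, 60F05, 62D05, 05B15.

## 1 Introduction and Main Results

Let $f$ be a real measurable function on $[0,1]^d$ and let $X$ be uniformly distributed on this cube. When $f$ is the output of a costly computer model, its mean $\mu=Ef(X)$ has to be estimated from a limited number of evaluations. Owen (1992) and Tang (1993) proposed to place the points by means of an orthogonal array, so that all low-dimensional margins are stratified. This paper concerns Owen's design.

Write $[q]=\{0,\dots,q-1\}$, $q\ge2$. An $n\times d$ matrix $A$ over $[q]$ belongs to $OA(n,d,q,t)$ if, in any $t$ columns, every word of $[q]^t$ occurs in exactly $\lambda$ rows. Here $t$ is the strength, $\lambda$ is the index, and $n=\lambda q^t$. We always assume that $1\le t<d$ and that $A$ has *no coincidence defect*, that is, no two rows agree in $t+1$ columns. This is automatic when $\lambda=1$. Positive constants $c,C,\alpha$ may change from line to line and, unless otherwise stated, depend only on $d$ and $\lambda$.

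We identify $x\in[q]^d$ with the *cell* $(x+[0,1)^d)/q$, and call a function that is constant on cells a *step function*. The design uses the following independent objects:

(a) uniform random permutations $\pi_1,\dots,\pi_d$ of $[q]$;

(b) for each cell $x$, a uniform random point $X(x)$ of that cell.

Put
$$\mathcal A=\{(\pi_1(a_1),\dots,\pi_d(a_d)):a\text{ is a row of }A\},\qquad S=S(f)=\sum_{x\in\mathcal A}f(X(x)).$$
The estimator of $\mu$ is $S/n$. When $s_q^2=\operatorname{Var}S$ is positive and finite, let $W=(S-n\mu)/s_q$.

Owen (1994) computed the variance. Loh (1996, 2008) proved asymptotic normality for strength two and index one, and He and Qian (2014) proved it for every strength when $f$ is continuous. The concentration function
$$Q_S(h)=\sup_zP(z\le S\le z+h)$$
and its non-uniform version were studied by Laipaporn and Neammanee (2006), who obtained the following.

**Theorem 1.1** *(Laipaporn and Neammanee) Let $d=3$, $t=2$, $\lambda=1$ and $Ef(X)^4<\infty$. For $z,h\ge0$, as $q\to\infty$,*
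$$P(z\le W\le z+h)\le\frac{Ch+O(q^{-1/2})}{1+z}.$$

For later non-uniform bounds on the normal approximation, see Rerkruthairat and Thongtha (2016).

For independent sampling, much more is known (see Petrov (1975)). The Kolmogorov–Rogozin inequality bounds $Q_S(h)$ by a multiple of $n^{-1/2}$ without any moments. The local limit theorems give the asymptotic value of $P(z\le S\le z+h)$. We ask whether this theory holds for orthogonal arrays.

The difficulty is that only $dq$ symbols are permuted, while $n=\lambda q^t$. One may view $S$ as a polynomial in $O(q)$ random transpositions. However, the general polynomial Littlewood–Offord bound has order $q^{-1/2}$, even in its optimal form (Grebennikov (2026)). The bound of Jin, Kwan, Sauermann and Wang (2025) for robustly irreducible multilinear forms has order $q^{-1+o(1)}$. The case $d=2$, $t=\lambda=1$ is Hoeffding's permutation statistic, for which see Roos (2022), Do et al. (2025) and Berger et al. (2026). We know of no Kolmogorov–Rogozin inequality or local limit theorem for these designs when $t\ge2$.

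Let $G$ be the space of sums of measurable functions of at most $t$ coordinates, up to null sets. Let $G_q$ be the space of such sums of step functions. If $g\in G_q$, then $S(g)$ is non-random. We therefore measure the dispersion of $f$ by
$$\rho_h=\inf_{g\in G_q}P(|f(X)-g(X)|>h).$$
We also put $\nu=q^{k_0}$, where $k_0=2$ if $\lambda=1$ and $t\ge2$, and $k_0=1$ otherwise. Thus $\nu\le n$.

**Theorem 1.2** *(A Kolmogorov–Rogozin inequality) Let $f$ be measurable, $h\ge0$ and $\rho_h>0$.*

(i) *If $\lambda=1$ and $t\le4$, then*
$$Q_S(h)\le\frac C{\sqrt{n\rho_h}}.\tag{1.1}$$

(ii) *For every $t$ and $\lambda$,*
$$Q_S(h)\le\frac C{\sqrt{n\rho_h}}+C\exp(-(\nu\rho_h)^\alpha).$$

(iii) *If $\lambda=1$, $t\ge5$ and $d=t+1$, no constant makes (1.1) true for all $q$, $A$, $f$ and $h$.*

The order of (1.1) is attained by indicators of boxes. For a fixed $f\notin G$ and fixed $h$, part (ii) gives $Q_S(h)=O(n^{-1/2})$ at every strength.

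A Latin square is an array in $OA(q^2,3,q,2)$. Permuting rows, columns and symbols preserves the uniform distribution on Latin squares. Conditioning on the square before it is permuted gives the following consequence of (1.1) with $h=0$.

**Corollary 1.3** *Let $L$ be uniform among all Latin squares of order $q$. Suppose that at least $m\ge1$ entries of a real array $a(i,j,k)$ must be changed to bring it to the form $a_1(i,j)+a_2(j,k)+a_3(i,k)$. Then, with an absolute constant $C$,*
$$\sup_zP\Big(\sum_{i,j}a(i,j,L_{ij})=z\Big)\le C\sqrt{q/m}.$$

In the next theorem, $q\to\infty$ along any sequence of arrays with $d,t,\lambda$ fixed. The integrand $f=f_q$ may vary, subject to

**(H)** the variables $f_q(X)^2$ are uniformly integrable, and $\sigma_q^2=\inf_{g\in G_q}E(f_q(X)-g(X))^2$ is bounded away from zero.

A fixed square integrable $f\notin G$ satisfies (H). We write $\phi$ for the standard normal density.

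**Theorem 1.4** *(Local limit theorems) Assume (H).*

(i) *Let $f_q$ be integer-valued. Suppose that, for every prime $p$,*
$$\nu\,\inf_gP\big(f_q(X)\not\equiv g(X)\bmod p\big)\to\infty,\tag{1.2}$$
*where $g$ runs over the integer-valued members of $G_q$. Then*
$$\sup_{z\in\mathbb Z}\Big|s_qP(S=z)-\phi\Big(\frac{z-n\mu}{s_q}\Big)\Big|\to0.$$

(ii) *Let $f$ be fixed. Suppose that there are no $\theta>0$ and $g\in G$ with $\theta f-g$ integer-valued almost everywhere. Then, for each $h>0$,*
$$\sup_{z\in\mathbb R}\Big|s_qP(z\le S\le z+h)-h\,\phi\Big(\frac{z-n\mu}{s_q}\Big)\Big|\to0.$$

Condition (1.2) is sharp in a sense similar to that of the Prokhorov–Rozanov condition for independent summands. It is unaffected by bounded integer changes of $f_q$ on sets of measure $O(1/\nu)$. If it fails, one such change makes $S$ constant modulo $p$ along a subsequence.

There are more obstructions than for independent sampling. Take $d=3$, $t=2$, and let $f\in\{0,1\}$ be the parity of the number of coordinates that are at least $1/2$. Then $W$ is asymptotically normal, but the parity of $S$ is non-random whenever $q$ is even.

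Theorem 1.1 has the following counterpart at every strength.

**Theorem 1.5** *(A non-uniform concentration inequality) Let $f\notin G$ be fixed and $E|f(X)|^3<\infty$. There is a constant $C_f$, depending on $f,d,\lambda$, such that for all large $q$ and all $z,h\ge0$,*
$$P(z\le W\le z+h)\le C_f\,\frac{h+n^{-1/2}}{(1+z)^3}.$$

These results rest on one estimate. Let $e(y)=\exp(2\pi iy)$, and let $\|y\|$, without a subscript, be the distance from $y$ to $\mathbb Z$. For $\kappa\in\{\nu,n\}$ define
$$R_\kappa(f)=\inf_{g\in G_q}E\min\big(n\|f(X)-g(X)\|^2,\kappa\big).$$

**Theorem 1.6** *(A bound at every frequency) For every measurable $f$ and real $\theta$,*
$$|Ee(\theta S)|\le C\exp\big(-R_\nu(\theta f)^\alpha\big).$$

We do not optimize $\alpha$, and we do not treat growing dimension or Tang's design. Section 2 contains the auxiliary results. Theorem 1.6 is proved in Section 3 and the other theorems in Section 4.

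## 2 Auxiliary Results

A *label* is a pair $(j,y)$ of a column and a symbol. Its *position* is $\pi_j^{-1}(y)$, and a cell $x$ *contains* it if $x_j=y$. For a set $L$ of labels, $\mathcal F_L$ is the $\sigma$-algebra generated by their positions. For $w\ge0$ we write $\langle w\rangle=nEw(X)=ES(w)$.

Let $\tau=(\tau_j)$ be involutions of $[q]$. We call $(j,\tau_jy)$ the *partner* of $(j,y)$. For a set $\omega$ of columns, $\tau_\omega$ applies $\tau_j$ in each column $j\in\omega$. Put
$$\Delta_u^\tau F(x)=\sum_{\omega\subseteq u}(-1)^{|\omega|}F(\tau_\omega x).$$
A *random pairing* has independent components $\tau_j$, each uniform among the involutions with at most one fixed point.

Let $I_j$ be the set of transpositions in $\tau_j$. Given bits $\eta^j\in\{0,1\}^{I_j}$ for $j\in u$, let $\sigma_\eta$ apply the transpositions whose bit is $1$. Then $\sigma_\eta\mathcal A$ has the same law as $\mathcal A$.

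**Lemma 2.1** *Let $|L|\le q/2$. Let $y$ consist of $r$ labels in distinct columns, at most $t$ of them in $L$. Then*
$$P(\text{some member of }\mathcal A\text{ contains }y\mid\mathcal F_L)\le2^dnq^{-r}.$$
*Moreover, at most $|L|^{t+1}$ members of $\mathcal A$ contain more than $t$ labels of $L$.*

**Proof.** If $k\le t$ labels of $y$ are in $L$, exactly $nq^{-k}$ rows of $A$ have the required entries in those columns. Each receives the remaining labels with probability at most $(2/q)^{r-k}$. The last assertion holds because $t+1$ labels determine a member of $\mathcal A$. □

For integrable $f$, let $F$ be its average over cells and let $F=\sum_uF_u$ be the ANOVA decomposition. Thus $F_u$ depends only on $x_u$, has mean zero in each of these coordinates, and satisfies $\|F_u\|_p\le2^d\|f\|_p$. Put
$$f^*=(f-F)+\sum_{|u|>t}F_u.\tag{2.1}$$
Then $S(f)-n\mu=S(f^*)$. If $f\in L^2$, then $f-f^*$ is its orthogonal projection on $G_q$, so $\|f^*\|_2=\sigma_q$.

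**Lemma 2.2** *For every even $p\ge2$,*
$$\|S(f)-n\mu\|_p\le Cp^d\big(\sqrt n\|f\|_2+n^{1/p}\|f\|_p\big).$$
*In particular, the left side is at most $Cp^d\sqrt M$ if $|f|\le1$, $\langle f^2\rangle\le M$ and $M\ge1$.*

**Proof.** We first show that, for $w\ge0$ and integers $k\ge1$,
$$\|S(w)\|_k\le C\langle w\rangle+Ck^dn^{1/k}\|w\|_k.\tag{2.2}$$
If $dk>q/2$, then $n\le Ck^d$ and the triangle inequality suffices.

Otherwise we add one factor at a time, as in Janson, Oleszkiewicz and Ruciński (2004). Expand the first $k-1$ factors of $S(w)^k$ over cells $x^1,\dots,x^{k-1}$, and let $L$ be their labels. Condition on $\mathcal F_L$ and the points $X(x^i)$. By Lemma 2.1, cells with at most $t$ labels in $L$ contribute at most $2^d\langle w\rangle$ to the mean of the last factor. The other cells contribute at most $(dk)^dw_{\max}$ to that factor, where $w_{\max}=\max_{x\in\mathcal A}w(X(x))$. Hence
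$$ES(w)^k\le E\big[S(w)^{k-1}\big(2^d\langle w\rangle+(dk)^dw_{\max}\big)\big].$$
Hölder's inequality and $\|w_{\max}\|_k\le n^{1/k}\|w\|_k$ give (2.2).

Given the permutations, $S(f-F)$ is a sum of independent centred variables. Symmetrization and Khintchine's inequality give
$$\|S(f-F)\|_p\le2\sqrt p\,\|S(f^2)\|_{p/2}^{1/2}.$$

Next let $|u|>t$. For a random pairing, $E\Delta_u^\tau F_u=\gamma^{|u|}F_u$, where $\gamma=1$ for odd $q$ and $\gamma=q/(q-1)$ for even $q$. So it suffices to bound $\|S(\Delta_u^\tau F_u)\|_p$ for fixed $\tau$. Replace $\mathcal A$ by $\sigma_\eta\mathcal A$, with $\eta$ uniform. This multiplies each nonzero summand by a product of $|u|$ independent signs. At most $2^{|u|}$ summands have the same product, since $x_u$ determines $x\in\mathcal A$.

Bonami's inequality ([13], Theorem 9.21) states that $\|V\|_p\le(p-1)^{r/2}\|V\|_2$ for a polynomial $V$ of degree $r$ in independent signs. It gives
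$$\|S(\Delta_u^\tau F_u)\|_p\le Cp^{d/2}\big\|S\big((\Delta_u^\tau F_u)^2\big)\big\|_{p/2}^{1/2}.$$
Now apply (2.2) and (2.1). □

The next lemma extends the theorem of He and Qian (2014), for fixed index, to varying integrands. Like them, we use moments.

**Lemma 2.3** *Under (H), $s_q^2/(n\sigma_q^2)\to1$ and $W$ converges in law to $N(0,1)$.*

**Proof.** By Lemma 2.2 with $p=2$ and uniform integrability, truncation at a large constant changes $(S-n\mu)/\sqrt n$ in $L^2$, and changes $\sigma_q$, by uniformly small amounts. So it suffices to prove, for uniformly bounded $f_q$ and fixed $k$, that
$$n^{-k/2}ES(f^*)^k=\sigma_q^k\int y^k\phi(y)\,dy+O(q^{-1/2}).\tag{2.3}$$

Expand the left side over rows $a^1,\dots,a^k$ of $A$, and over a choice of one term of (2.1) for each row. Let $u_i$ be the set belonging to the $i$th term, with $u_i=\{1,\dots,d\}$ for $f-F$. A factor $f-F$ gives mean zero unless its row is repeated. Let $l_i$ count the columns of $u_i$ in which $a^i$ differs from all the other rows.

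The mean of the product is $O(q^{-\sum l_i/2})$. Indeed, the images $y_1,y_2,\dots$ of the distinct entries in a column have density $(1+O(1/q))\prod_{b<b'}(1-\mathbb I(y_b=y_{b'}))$ with respect to independent uniform symbols. Expand these products. A term has mean zero unless each of the $\sum l_i$ unshared symbols occurs in one of its indicators. In that case the indicators impose at least $\sum l_i/2$ independent equalities.

Fix the pattern of equalities among the entries. Let $o_i$ and $o_i'$ count the columns in which $a^i$ agrees with an earlier and a later row, respectively. Then $o_i+o_i'+l_i\ge t+1$. Choosing the rows in order shows that there are $O(q^{\sum(t-o_i)_+})$ tuples with this pattern, and the same holds with $o_i'$. Taking the geometric mean, the pattern contributes $O(q^{\sum b_i/2})$, where
$$b_i=(t-o_i)_++(t-o_i')_+-l_i\le t.$$
Equality requires that one of $o_i,o_i'$ be zero and the other exceed $t$.

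We may order the indices as we please. Hence the contribution is $O(n^{k/2}q^{-1/2})$ unless each row shares entries with exactly one other row, and does so in more than $t$ columns. The rows then form equal pairs, and different pairs share no entry. For even $k$ there are $(k-1)!!\,n^{k/2}(1+O(1/q))$ such tuples. After summing over the terms of (2.1), each contributes $\sigma_q^k+O(1/q)$. This proves (2.3). □

For points $x,z$ let
$$\Delta_uf(x,z)=\sum_{\omega\subseteq u}(-1)^{|\omega|}f(z_\omega,x_{\omega^c}).$$
Let $Z_j$ be the operator that substitutes $z_j$ for $x_j$. The standard anchored decomposition of the identity is
$$I=\sum_v\prod_{j\in v}(I-Z_j)\prod_{j\notin v}Z_j.$$
Let $P_z$ be the part with $|v|\le t$. Then $P_zf$ is a sum of functions of at most $t$ coordinates. In each remaining term, keep $t+1$ factors $I-Z_j$ and expand the others. This gives:

**(D)** If $x,z$ are independent and uniform on a product set, then $(f-P_zf)(x)$ is a signed sum of at most $C$ differences $\Delta_uf$ with $|u|=t+1$, each at arguments distributed as $(x,z_u)$.

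Let $X'$ be an independent copy of $X$, and let $X''$ be uniform on the cell of $X$. The *test variables* of $f$ are
$$Y_u=\Delta_uf(X,X')\quad(|u|=t+1),\qquad Y_0=f(X)-f(X'').$$
Each is a signed sum of at most $2^d$ values of $f$ at uniformly distributed points. Each is unchanged when a member of $G_q$ is subtracted from $f$. Therefore every test variable $Y$ satisfies
$$P(|Y|>2^dh)\le2^d\rho_h,\qquad EY^2\le C\sigma_q^2,\qquad E\min(n\|\theta Y\|^2,\kappa)\le CR_\kappa(\theta f).\tag{2.4}$$
By (D), if $f\notin G$, then some $Y_u$ is nonzero with positive probability.

**Lemma 2.4**

(i) *There is a random $g\in G_q$, independent of $X$, such that $f(X)-g(X)$ is a signed sum of at most $C$ variables, each distributed as a test variable. If $f$ is integer-valued, so is $g$.*

(ii) *Let $Y$ be a test variable, $h>0$, $\rho=P(|Y|>h)>0$ and $T\ge1/h$. The frequencies $\theta\in[-T,T]$ for which some $g\in G_q$ satisfies*
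$$P(\|\theta f(X)-g(X)\|>\varepsilon)\le2^{-d-1}\rho\tag{2.5}$$
*lie in a set of measure at most $CT\varepsilon$. Consequently,*
$$\operatorname{meas}\{|\theta|\le T:R_\kappa(\theta f)\le s\}\le CT\sqrt{s/(n\rho)}\tag{2.6}$$
*for $0<s\le c\kappa\rho$, and for all $s>0$ if $\kappa=n$.*

**Proof.** (i) Take the random step function $\widetilde F(x)=f(X(x))$ and $g=P_{X'}\widetilde F$. The value of $f-\widetilde F$ at an independent uniform point is distributed as $Y_0$. Apply (D) to $\widetilde F$ and write $\Delta_u\widetilde F=\Delta_uf-\Delta_u(f-\widetilde F)$.

(ii) From (2.5), $P(\|\theta Y\|\le2^d\varepsilon\mid|Y|>h)\ge1/2$. For fixed $|y|>h$, the set $\{|\theta|\le T:\|\theta y\|\le2^d\varepsilon\}$ has measure at most $CT\varepsilon$. Fubini's theorem gives the first claim.

For (2.6), take $\varepsilon^2=2^{d+2}s/(n\rho)$. If $n\varepsilon^2\le\kappa$, Markov's inequality gives (2.5). If $\kappa=n$ and $\varepsilon>1$, the claim is trivial. □

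The next lemma is the main tool. Its first step is decoupling, as in Costello, Tao and Vu (2006) and Sah and Sawhney (2022). The use of Hölder's inequality to replace many steps of a random walk by repetitions of one step is familiar from Esseen (1966) and Tao and Vu (2009). Here we make that replacement adaptively in each block. This concentrates many small coefficients on a short diagonal.

**Lemma 2.5** *Let $2\le r\le d$, let $m\ge C$ be an integer and put $\delta=m^{-3r-3}$. Let $\Phi$ be a real polynomial in independent fair bits $\eta^j\in\{0,1\}^{I_j}$, $1\le j\le r$, which is affine in each block. Suppose that the coefficient of $\eta^1_{i_1}\cdots\eta^r_{i_r}$ is $B_i+D_i$, where $\sum_iD_i^2\le m$. Suppose that a random index $J\in I_1\times\dots\times I_r$ satisfies:*

(a) *$P(J=i)\le\delta^r\|B_i\|^2$ and $P(J_1=i_1)\le\delta$ for all $i$;*

(b) *with probability at least $1/2$, independent copies $J^1,\dots,J^m$ are separated. This means that they differ pairwise in every coordinate, and that $B$ vanishes at $(J_1^{b_1},\dots,J_r^{b_r})$ unless $b_1=\dots=b_r$.*

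*Then $|Ee(\Phi)|\le\exp(-cm)$.*

**Proof.** Let $\Gamma$ be the multilinear form with coefficients $B_i+D_i$. Applying the Cauchy–Schwarz inequality once in each block gives
$$|Ee(\Phi)|^{2^r}\le Ee(\Gamma(\zeta^1,\dots,\zeta^r)),$$
where the entries of the $\zeta^j$ are independent differences of two fair bits.

Let $\xi(s)$ be the difference of two independent Poisson variables of mean $s/4$. Then $Ee(y\xi(s))=\exp(-s\sin^2\pi y)$. For $s^j\in[0,\infty)^{I_j}$, take independent $\xi_i^j$ distributed as $\xi(s_i^j)$, and define $\Lambda$ by
$$\exp(-\Lambda(s^1,\dots,s^r))=Ee(\Gamma(\xi^1,\dots,\xi^r))=E\exp\Big(-\sum_{i\in I_j}s_i^j\sin^2\pi\Gamma_{j,i}\Big).\tag{2.7}$$
Here $j$ is arbitrary and $\Gamma_{j,i}$ is the coefficient of $\xi_i^j$, which does not involve block $j$. By the last expression and Hölder's inequality, $\Lambda$ is nonnegative, and is nondecreasing and concave in each $s^j$.

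A difference of two bits has characteristic function $\cos^2\pi y\le\exp(-\sin^2\pi y)$. Replacing the blocks one at a time, we obtain
$$|Ee(\Phi)|^{2^r}\le\exp(-\Lambda(\mathbf1,\dots,\mathbf1)).\tag{2.8}$$

We now choose the $s^j$ at random. Put $p_j(i)=P(J_j=i_j\mid J_1=i_1,\dots,J_{j-1}=i_{j-1})$ and, for $a\in I_j$,
$$s_a^j=\mathbb I\big(a\in\{J_j^1,\dots,J_j^m\}\big)+\delta\sum_{b=1}^m\frac{\mathbb I(J_j^b=a)}{p_j(J^b)}.$$
Given the first $j-1$ coordinates of all the copies, $s^1,\dots,s^{j-1}$ are known and $s_a^j$ has mean at most $1+m\delta\le2$. Also $Es_a^1\le2m\delta$. By concavity, doubling one block at most doubles $\Lambda$. Conditional Jensen inequalities for $j=r,\dots,1$ therefore give
$$E\Lambda(s^1,\dots,s^r)\le2^r\Lambda(\mathbf1,\dots,\mathbf1).\tag{2.9}$$
The same conditioning shows that $V=\sum_iD_i^2\prod_js_{i_j}^j$ has mean at most $2^rm^2\delta$. So, with probability at least $1/4$, the copies are separated and $V\le m^{-3r}$. By (2.8) and (2.9), it remains to prove $\Lambda(s^1,\dots,s^r)\ge cm$ on this event.

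Fix such an outcome and rename the indices so that $J^b=(b,\dots,b)$. Write $B_b=B_{J^b}$. Then $s_b^j\ge1$ for $b=1,\dots,m$, and all other entries of $s^j$ vanish. Since $\prod_jp_j(i)=P(J=i)$, assumption (a) gives
$$\|B_b\|^2s_b^1\cdots s_b^r\ge1.\tag{2.10}$$
By separation, $\Gamma_{1,b}=B_b\xi_b^2\cdots\xi_b^r+L_b$, where $L_b$ comes from $D$.

For $s\ge1$ we have $E\exp(\pm\xi(s)/\sqrt s)\le2$. Thus, except with probability $Cm\exp(-m)$, all $|\xi_b^j|\le m(s_b^j)^{1/2}$. In that case Cauchy–Schwarz gives $\sum_bs_b^1L_b^2\le m^{3(r-1)}V\le1$. Using $\sin^2\pi(x+y)\ge\frac12\sin^2\pi x-\pi^2y^2$ in (2.7), we get
$$\exp(-\Lambda)\le Cm\exp(-m)+C\prod_{b=1}^mE\exp\big(-\tfrac12s_b^1\sin^2(\pi B_b\xi_b^2\cdots\xi_b^r)\big).\tag{2.11}$$

Finally, let $s\ge1$ and $a=\min(1,s\|y\|^2)$. The variable $\sin^2(\pi y\xi(s))$ has mean $\frac12(1-\exp(-s\sin^2\pi y))\ge ca$. Its second moment is at most $Ca^2$, because $E\xi(s)^4\le2s^2$. By the Paley–Zygmund inequality,
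$$P\big(\|y\xi(s)\|^2\ge c\min(1,s\|y\|^2)\big)\ge c.$$
Apply this successively to $\xi_b^2,\dots,\xi_b^r$ and use (2.10). With probability at least $c$ we have $s_b^1\|B_b\xi_b^2\cdots\xi_b^r\|^2\ge c$. Each factor in (2.11) is therefore at most $1-c$, and $\Lambda\ge cm$. □

Lemma 2.5 cannot be applied directly when a few labels carry most of the variation of $f$. We separate such labels as follows.

A *slice* of codimension $k$ is the set of cells containing $k$ given labels in distinct columns. These columns are *fixed* and the others are *free*. An *$M$-decomposition* of $f$ is a congruence
$$f\equiv g+f_0+\sum_{\Omega\in\mathcal C}F_\Omega\pmod1.$$
Here $g\in G_q$, $|f_0|\le1/2$, $\langle f_0^2\rangle\le M$, the set $\mathcal C$ consists of at most $M$ slices, and $F_\Omega$ is a step function supported on $\Omega$. The labels defining these slices are *marked*. For the rest of this section we are given an $M$-decomposition with
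$$M\ge C,\qquad K:=M^{20d^2}\le q^{1/4}.$$

For a step function $w\ge0$, the *load* of the label $(j,y)$ is $\langle w\,\mathbb I(x_j=y)\rangle$. A slice $\Omega\in\mathcal C$ of codimension $k\le t-1$ is *spread* if there are a set $u$ of $t+1-k$ free columns, involutions $\tau$ and a step function $w$ such that
$$0\le w\le\|\Delta_u^\tau F_\Omega\|^2,\qquad\text{all loads in free columns are at most }1,\tag{2.12}$$
and $\langle w\rangle=K$. We fix one such triple $(u,\tau,w)$ for each spread slice.

**Lemma 2.6** *Let $k\le t-1$. Then $f$ has a $K^2$-decomposition in which the non-spread slices of codimension $k$ are replaced by slices of codimension $k+1$, and the other slices are retained.*

**Proof.** Let $\Omega$ be a non-spread slice of codimension $k$ and write $F=F_\Omega$. For a set $H$ of labels in free columns, let $\Omega(H)$ consist of the cells of $\Omega$ that contain no label of $H$. Below, $u$ runs over sets of $t+1-k$ free columns.

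For each $u$ and $\tau$, maximize $\langle w\rangle$ subject to (2.12). The maximum is less than $K$, so at most $dK$ labels in free columns have load $1$. By maximality, $w=\|\Delta_u^\tau F\|^2$ on the cells containing none of them. Let $H_\tau$ consist of these labels, for all $u$, and their partners. Then
$$|H_\tau|\le CK,\qquad\sum_u\big\langle\|\Delta_u^\tau F\|^2\mathbb I_{\Omega(H_\tau)}\big\rangle\le CK.\tag{2.13}$$

Now let $\tau$ be a random pairing. For a small constant $\varepsilon$, let $H$ be the set of labels that belong to $H_\tau$ with probability greater than $\varepsilon$. Then $|H|\le CK/\varepsilon\le q/2$. Among sums $g_\Omega$ of step functions of $t-k$ free coordinates, choose one that minimizes
$$D=\big\langle\|F-g_\Omega\|^2\mathbb I_{\Omega(H)}\big\rangle.$$
A minimum exists because only values modulo one matter.

Apply (D) on the product set $\Omega(H)$, with $t-k$ in place of $t$. We have $P(\tau_jy=y')\ge1/q$ for $y'\ne y$, and each free factor of $\Omega(H)$ has at least $q/2$ elements. Hence
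$$D\le C\sum_uE\Big[nq^{-d}\sum_{x:\ x,\tau_ux\in\Omega(H)}\|\Delta_u^\tau F(x)\|^2\Big].$$
By (2.13), the cells in $\Omega(H_\tau)$ contribute at most $CK$. For any other cell $x$ in the sum, all corners $\tau_\omega x$ lie in $\Omega(H)\setminus\Omega(H_\tau)$, and
$$\|\Delta_u^\tau F(x)\|^2\le2^d\sum_{\omega\subseteq u}\|(F-g_\Omega)(\tau_\omega x)\|^2.$$
Each fixed cell of $\Omega(H)$ lies outside $\Omega(H_\tau)$ with probability at most $d\varepsilon$. Since $\tau_\omega$ is a bijection, it follows that $D\le CK+C\varepsilon D$, with $C$ independent of $\varepsilon$. Choosing $\varepsilon$ small gives $D\le CK$.

Add $g_\Omega\mathbb I_\Omega\in G_q$ to $g$, and add $(F-g_\Omega)\mathbb I_{\Omega(H)}$ to $f_0$. What remains of $F$ is supported on $|H|$ slices of codimension $k+1$. Do this for every non-spread $\Omega$ of codimension $k$, merge equal slices, and reduce the new $f_0$ modulo one. The number of slices is at most $CMK\le K^2$. By Minkowski's inequality, the new $\langle f_0^2\rangle$ is at most $(\sqrt M+CM\sqrt K)^2\le K^2$. □

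The contributions of two slices can cancel. To control this, let $\Omega^*$ be a spread slice whose codimension $k$ is the least in $\mathcal C$, with column set $u$.

A cell $x\in\mathcal A\cap\Omega^*$ is *covered* by $\Omega\in\mathcal C$ if $\Omega$ has no fixed column in $u$ and some $x'\in\mathcal A\cap\Omega$ satisfies $x'\ne x$ and $x'_u=x_u$. Let $b(\Omega^*,\Omega)$ be the proportion of $\mathcal A\cap\Omega^*$ covered by $\Omega$. It depends only on the positions of the labels defining the two slices, and $b(\Omega^*,\Omega^*)=0$. We call $\Omega^*$ *shadowed* if
$$\sum_{\Omega\in\mathcal C}b(\Omega^*,\Omega)>2^{-d-5}.$$

**Lemma 2.7**

(i) *If $k<k_0$, then $\Omega^*$ is never shadowed.*

(ii) *Let $\lambda=1$. If $\Omega$ has codimension $k$ and $\ell$ is a defining label of exactly one of $\Omega^*,\Omega$, then the mean of $b(\Omega^*,\Omega)$, given the positions of all other marked labels, is at most $2/q$. If $\mathcal C$ has $N$ slices of codimension $k$, then $P(\Omega^*\text{ is shadowed})\le CN/q$.*

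(iii) *If $\lambda=1$, $k=2$ and the two slices share a defining label, then $b(\Omega^*,\Omega)=0$.*

**Proof.** In (i) and (iii), the cells $x,x'$ would agree in $t+1$ columns, or in $t$ columns with $\lambda=1$. They would then be equal.

In (ii), the pairs $(x,x')$ form a partial matching between $\mathcal A\cap\Omega^*$ and $\mathcal A\cap\Omega$. For equal codimensions both sets have $q^{t-k}$ elements, so by symmetry we may suppose that $\ell$ defines $\Omega$. Take a row of $A$ that is mapped into $\Omega^*$. Its only possible match is determined by its entries in $u$ and the positions of the other $k-1$ labels of $\Omega$, since these give $t$ entries. That match prescribes the position of $\ell$, which is uniform on at least $q/2$ values. This proves the first claim.

If $\Omega$ has larger codimension, then $|\mathcal A\cap\Omega|\le q^{t-k-1}$, so $b(\Omega^*,\Omega)\le1/q$. Such slices contribute at most $M/q\le2^{-d-6}$ in total. Markov's inequality gives the second claim. □

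**Lemma 2.8** *Let $\mathcal E$ be an event, determined by the positions of the marked labels, on which $\Omega^*$ is not shadowed. Then*
$$\big|E[e(S(f))\mathbb I_{\mathcal E}]\big|\le C\exp(-M^c).$$

**Proof.** Let $(u,\tau,w)$ belong to $\Omega^*$, and put $r=|u|\ge2$. Free columns will mean those of $\Omega^*$. Take $\tau_j$ to be the identity for $j\notin u$. Set $w=0$ on every cell containing, in a free column, a marked label or the partner of one. Then make all those labels fixed points of $\tau$. Condition (2.12) still holds, and $K/2\le K-2dM\le\langle w\rangle\le K$.

Let $\mathcal C'$ consist of the slices with no fixed column in $u$. Then $\Delta_u^\tau F_\Omega$ is supported on $\Omega$ if $\Omega\in\mathcal C'$, and vanishes otherwise.

*Step 1: a polynomial in the transpositions.* Since $\sigma_\eta$ fixes the marked labels, it preserves $\mathcal E$. Hence
$$\big|E[e(S(f))\mathbb I_{\mathcal E}]\big|\le E\big[\mathbb I_{\mathcal E}\,|E_\eta e(\Phi)|\big],\qquad\Phi(\eta)=\sum_{x\in\mathcal A}\Big(f_0+\sum_\Omega F_\Omega\Big)(X(\sigma_\eta x)).\tag{2.14}$$
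Each summand depends on at most one bit of each block, so $\Phi$ is affine in each block. Let $\iota(x)$ be the tuple of transpositions containing $x_j$, $j\in u$, when these exist. The top coefficients of $\Phi$ are $B_i+D_i$, where
$$B_i=(-1)^r\sum_{\Omega\in\mathcal C'}\ \sum_{x\in\mathcal A\cap\Omega,\ \iota(x)=i}\Delta_u^\tau F_\Omega(x)\tag{2.15}$$
and $D_i$ comes from the part $\Phi_0$ of $\Phi$ that involves $f_0$.

By Parseval's identity, $\sum_iD_i^2\le4^rE_\eta(\Phi_0-ES(f_0))^2$. For even $p$, Lemma 2.2 thus gives
$$\Big\|\sum_iD_i^2\Big\|_p\le Cp^{2d}M,\qquad\|S(w)-\langle w\rangle\|_p\le Cp^d\sqrt K.$$
Take $p$ of order $M^c$. Except with probability $C\exp(-M^c)$,
$$\sum_iD_i^2\le M^2,\qquad S(w)\ge K/3.\tag{2.16}$$

*Step 2: unwanted coincidences have small weight.* Let $L$ be a set of at most $CM$ labels that includes the marked ones. A cell *touches* $L$ if it contains a label of $L$ in a free column. Lemma 2.1, the load bound and $w\le1$ give
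$$\sum_xw(x)P(x\in\mathcal A\mid\mathcal F_L)\le CK,\qquad\sum_{x\text{ touches }L}w(x)P(x\in\mathcal A\mid\mathcal F_L)\le CM^d.\tag{2.17}$$

Put $p=\lfloor M\rfloor$. Let $N_0$ be the sum of $w(x)$ over the covered cells. Expand the first $p-1$ factors of $N_0^p$, and let $L$ consist of the marked labels and the labels of the cells so obtained. On $\mathcal E$, at most $2^{-d-5}nq^{-k}$ rows of $A$ give covered cells. A cell of $\Omega^*$ that does not touch $L$ is therefore a covered member of $\mathcal A$ with conditional probability at most $nq^{-d}/32$. So on $\mathcal E$,
$$E(N_0\mid\mathcal F_L)\le K/32+CM^d\le K/24.$$
Induction on the number of factors gives $E[N_0^p\mathbb I_{\mathcal E}]\le(K/24)^p$.

A *pattern* consists of a partition of $u$ into nonempty sets $u_1,\dots,u_l$, a set $\omega\subseteq u$, and $k$ of the defining labels of a slice in $\mathcal C'$. We require $l\ge2$ or $\omega\ne\emptyset$. There are at most $CM$ patterns.

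Fix a pattern and cells $x^1,\dots,x^l$ in the support of $w$. Let $y$ consist of the $k$ chosen labels and, for each $i$, the labels of $\tau_\omega x^i$ in the columns $u_i$. Thus $y$ has $t+1$ labels. Two cells *meet* if their labels in some free column are equal or are partners. The tuple is *bad* if all $x^i\in\mathcal A$ and either two of them meet or some member of $\mathcal A$ contains $y$. Let $N$ be the sum of $\prod_iw(x^i)$ over the bad tuples. We claim that
$$\|N\|_p\le CM^dK^{l-1}.\tag{2.18}$$

Expand $p-1$ factors of $N^p$. Let $L$ consist of the marked labels, the labels in those $p-1$ tuples, and their partners. Whether those tuples are bad is determined by $\mathcal F_L$. It is therefore enough to bound $E(N\mid\mathcal F_L)$ by the right side of (2.18).

Let $L_i$ be $L$ together with the labels of $x^1,\dots,x^{i-1}$ and their partners. Apply (2.17) to $x^l,\dots,x^1$ in turn. Tuples in which some $x^i$ touches $L_i$ contribute at most $CM^dK^{l-1}$.

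In any other tuple no two cells meet. We show that it is bad with conditional probability at most $C(nq^{-d})^l/q$. Reveal the positions of the labels of $x^1,x^2,\dots$ in order. By Lemma 2.1, each event $x^i\in\mathcal A$ has conditional probability at most $2^dnq^{-d}$. The extra factor $C/q$ arises in one of two ways.

- Suppose $\omega\ne\emptyset$. Since $w(x^i)>0$, no label of $x^i$ in $u$ is fixed by $\tau$. So $y$ has a label that is still unrevealed after $x^l$. Lemma 2.1 gives the factor $2^dnq^{-t-1}=2^d\lambda/q$.
- Suppose $\omega=\emptyset$, so that $l\ge2$, and stop after revealing $x^{l-1}$. The positions of the labels of $y$ outside $u_l$ are known, and $nq^{-t-1+|u_l|}$ rows have these entries. The row mapped to $x^l$ must agree on $u_l$ with one of them, and has $k$ further prescribed entries. Since $k+|u_l|\le t$, there are at most $nq^{-t-1+|u_l|}\cdot nq^{-k-|u_l|}=(\lambda/q)nq^{-k}$ possible rows. Each is mapped to $x^l$ with probability at most $(2/q)^{d-k}$.

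These tuples contribute at most $CK^l/q\le CK^{l-1}$, which proves (2.18).

By Markov's inequality, outside a subset of $\mathcal E$ of probability $C\exp(-M^c)$, we have (2.16) and
$$N_0\le K/8,\qquad N\le K^{l-1/2}\quad\text{for every pattern}.\tag{2.19}$$

*Step 3: application of Lemma 2.5.* Fix an outcome satisfying (2.16) and (2.19). Let $\mathcal A'$ consist of the $x\in\mathcal A$ with $w(x)>0$ that are neither covered nor bad for a pattern with $l=1$. Its total weight is at least $K/3-K/8-CM\sqrt K\ge K/8$.

Let $x\in\mathcal A'$. Suppose that $x'\in\mathcal A\cap\Omega$, $\Omega\in\mathcal C'$ and $\iota(x')=\iota(x)$. Then $x'_u=x_u$ because $x$ is not bad, and $x'=x$ because $x$ is not covered. The only marked labels in $x$ are those defining $\Omega^*$, so minimality of $k$ gives $\Omega=\Omega^*$. Hence $\iota$ is injective on $\mathcal A'$, and (2.15) has a single term at $\iota(x)$. In particular $\|B_{\iota(x)}\|^2\ge w(x)$.

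Draw $x$ from $\mathcal A'$ with probability proportional to $w$, and put $J=\iota(x)$. By (2.19), two independent draws meet with probability at most $64K^{-1/2}$. Therefore
$$P(J=i)\le8\|B_i\|^2/K,\qquad P(J_1=i_1)\le8K^{-1/4}.$$

Put $m=\lceil M^2\rceil$. If $m$ independent draws are not separated, then some $l$ of them, with $2\le l\le r$, form a bad tuple for some pattern. This has probability at most $CMm^rK^{-1/2}\le1/2$. Since $K=M^{20d^2}$ and $m^{3r+3}\le CM^{9d}$, all assumptions of Lemma 2.5 hold. Thus $|E_\eta e(\Phi)|\le\exp(-cm)$, and (2.14) completes the proof. □

## 3 Proof of Theorem 1.6

**Proof.** We may absorb $\theta$ into $f$. We shall also prove that, when $\lambda=1$,
$$|Ee(S(f))|\le C\exp(-R_n(f)^\alpha)+Cq^{-9/10}.\tag{3.1}$$

Let $C\le Z\le q^{1/10}$. Define $M_0,\dots,M_d$ by $M_{k+1}=M_k^{40d^2}$ and $M_d=\sqrt Z$. We claim that, for any $k_1\le t$, one of the following holds:

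(A) $|Ee(S(f))|\le C\exp(-Z^c)$.

(B) For some $k<k_1$, $f$ has an $M_k$-decomposition in which all slices have codimension $k$ and at least one is spread.

(C) $f$ has an $M_{k_1}$-decomposition in which all slices have codimension $k_1$.

To see this, let $w(x)=E(\|Y_0\|^2\mid X\in x)$. Since $1-\cos2\pi y\ge8\|y\|^2$, we have $|Ee(f(X(x)))|^2\le1-8w(x)$. Conditioning on the permutations gives
$$|Ee(S(f))|\le E\exp(-4S(w)).$$
If $\langle w\rangle\ge M_0$, Lemma 2.2 and Markov's inequality give $P(S(w)<\langle w\rangle/2)\le C\exp(-M_0^c)$. Then (A) holds.

Otherwise some realization $F$ of the step function $x\mapsto f(X(x))$ satisfies $\langle\|f-F\|^2\rangle\le M_0$. This gives an $M_0$-decomposition whose only slice is $[q]^d$. Apply Lemma 2.6 until a spread slice appears or codimension $k_1$ is reached. This proves the claim.

For the theorem, take $k_1=k_0$ and $Z=\min(R_\nu(f),q^{1/10})$. We may assume that $R_\nu(f)$ is large. Since $R_\nu(f)\le q^2$, we have $Z\ge R_\nu(f)^{1/20}$. In case (C), the slices have total volume at most $M_{k_0}/\nu$, so
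$$Z\le R_\nu(f)\le2M_{k_0}\le2\sqrt Z,$$
which is impossible. In case (B), Lemmas 2.7(i) and 2.8 give the bound in (A). The theorem follows.

For (3.1), take $k_1=t$ and $Z=\min(R_n(f),q^{1/10})$. The bound is trivial if $Z$ is bounded. Case (C) is impossible for the same reason, since a slice of codimension $t$ has volume $1/n$. In case (B), Lemmas 2.7(ii) and 2.8 give the bound $C\exp(-Z^c)+CM_k/q$. This proves (3.1). □

## 4 Proofs of Theorems 1.2, 1.4 and 1.5

Write $\psi(\theta)=Ee(\theta S)$, and let $Y,h,\rho,T$ be as in Lemma 2.4(ii). We integrate over level sets, in the manner of Halász (1977). Splitting according to the integer part of $R_\kappa(\theta f)$ and using (2.6), we get, for $s_0\ge0$,
$$\frac1T\int_{\{|\theta|\le T:\,R_\kappa(\theta f)\ge s_0\}}\exp(-R_\kappa(\theta f)^\alpha)\,d\theta\le\frac{C\exp(-s_0^\alpha/2)}{\sqrt{n\rho}}+C\exp(-(c\kappa\rho)^\alpha).\tag{4.1}$$

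**Proof of Theorem 1.2.** By Lemma 2.4(i), there are a test variable $Y$ and a positive $h'\ge ch$ such that $\rho=P(|Y|>h')\ge c\rho_h$. When $h=0$, take $h'$ sufficiently small. Put $T=1/h'$. Covering an interval by shorter ones and applying Esseen's inequality [4], we have
$$Q_S(h)\le CQ_S(h')\le\frac CT\int_{-T}^T|\psi(\theta)|\,d\theta.\tag{4.2}$$

(ii) Apply Theorem 1.6 and (4.1) with $\kappa=\nu$ and $s_0=0$, and then decrease $\alpha$.

(i) If $t\le2$, then $\nu=n$ and (ii) suffices. Let $t\in\{3,4\}$. We may assume that $q$ is large. We may also assume $\rho\le q^{-3/2}$, since otherwise the last term of (4.1), with $\kappa=\nu$, is $O(n^{-1/2})$.

If $t=3$, then $q^{-9/10}\le(n\rho)^{-1/2}$. So (3.1) and (4.1), with $\kappa=n$, prove the result.

Let $t=4$. For each $\theta$, apply the claim of Section 3 to $\theta f$, with $Z=q^{1/10}$ and $k_1=2$. In cases (A) and (B), $|\psi(\theta)|\le C\exp(-q^c)$, which is negligible. Otherwise we have an $M_2$-decomposition with slices of codimension two. We show that each of the following three cases contributes at most $C/\sqrt{n\rho}$ to (4.2).

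*Case 1: at least seven slices are spread.* Choose seven of them, $\Omega_1,\dots,\Omega_7$. If all seven are shadowed, then $b(\Omega_1,\Omega)\ge c/M_2$ for some $\Omega$. The at most four labels defining $\Omega_1$ and $\Omega$ define at most six slices of codimension two. So some $\Omega_i$ has a defining label $\ell$ outside these four. Also $b(\Omega_i,\Omega')\ge c/M_2$ for some $\Omega'$, and $\ell$ does not define $\Omega'$ by Lemma 2.7(iii).

Reveal the position of $\ell$ last and apply Lemma 2.7(ii) twice. A union bound over $\Omega,\Omega'$ gives
$$P(\Omega_1,\dots,\Omega_7\text{ are all shadowed})\le CM_2^2(M_2/q)^2\le Cq^{-3/2}.$$
On the complement, split according to the first slice that is not shadowed and apply Lemma 2.8. Thus $|\psi(\theta)|\le Cq^{-3/2}\le C/\sqrt{n\rho}$.

Outside Case 1, Lemma 2.6 gives an $M_3$-decomposition with at most six slices of codimension two, all its other slices having codimension three.

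*Case 2: a slice of codimension two is spread in this new decomposition.* Lemmas 2.7(ii) and 2.8 give $|\psi(\theta)|\le C/q$. This suffices if $\rho\le2^{d+5}q^{-2}$.

Otherwise the slices have total volume at most $7q^{-2}\le2^{-d-2}\rho$. Markov's inequality for $f_0$ then gives (2.5) with $\varepsilon=C\sqrt{M_3/(n\rho)}$. By Lemma 2.4(ii), these frequencies contribute at most $C\varepsilon/q\le C/\sqrt{n\rho}$.

*Case 3: no such slice is spread.* One more application of Lemma 2.6 leaves only slices of codimension three. Hence $R_n(\theta f)\le M_4+qM_4\le2q^{11/10}$. By (2.6), these frequencies have measure at most $CTq^{11/20}/\sqrt{n\rho}$. The second term of (3.1) therefore contributes at most $C/\sqrt{n\rho}$, and so does the first, by (4.1).

(iii) Let $A=\{a\in\mathbb Z_q^{t+1}:\sum_ja_j=0\}$, where $q\ge4$, and take the step function
$$f(x)=\big(\mathbb I(x_1=x_2=0)-\mathbb I(x_1=x_2=1)\big)\prod_{j=3}^{t+1}\mathbb I(x_j<q/2).$$
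Its mixed difference in all coordinates is nonzero with probability at least $cq^{-2}$. By (2.4), $\rho_0\ge cq^{-2}$, so (1.1) would give $P(S=0)\le Cq^{1-t/2}$. But with probability $1/(q-1)$,
$$\pi_1^{-1}(0)+\pi_2^{-1}(0)\equiv\pi_1^{-1}(1)+\pi_2^{-1}(1)\pmod q.$$
On this event the two slices cancel exactly and $S=0$. This is a contradiction for $t\ge5$ and large $q$. □

To check the sharpness of (1.1), let $f$ be the indicator of a box of cells with sides at most $1/2$ and volume $v\ge1/n$. Then $\rho_0\ge cv$ by (2.4), and $\operatorname{Var}S\le Cnv$ by Lemma 2.2. Since $S$ is an integer, Chebyshev's inequality gives $Q_S(0)\ge c/\sqrt{n\rho_0}$.

From now on, constants may also depend on the integrands.

**Proof of Theorem 1.4.** By Lemma 2.4(i), $\sigma_q^2\le C\max_YEY^2$. The squares of the test variables are uniformly integrable. Hence there is $\delta>0$ such that, for each large $q$, some test variable satisfies $P(\delta<|Y|\le1/\delta)\ge\delta$. By (2.4),
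$$R_\nu(\theta f_q)\ge c\min(n\theta^2,\nu)\qquad(|\theta|\le\delta/2).\tag{4.3}$$
We next show that
$$\inf_{\delta/2\le\theta\le T}R_\nu(\theta f_q)\to\infty,\tag{4.4}$$
with $T=1/2$ in (i), and with any fixed $T$ in (ii).

In (ii), property (D) and the hypothesis imply that $\max_uE\|\theta Y_u\|^2>0$ for every $\theta>0$. This function of $\theta$ is continuous and does not depend on $q$. So (2.4) gives (4.4).

In (i), suppose that $R_\nu(\theta_qf_q)=O(1)$ along a subsequence on which $\theta_q\to\theta\in(0,1/2]$. Passing to a further subsequence, $Y$ equals a fixed integer $y\ne0$ with probability at least $c$. By (2.4), $\|\theta_qy\|=O(n^{-1/2})$. Thus $\theta$ is rational and $\theta_q-\theta=O(n^{-1/2})$. Every test variable $Y'$ then satisfies
$$E\min(n\|\theta Y'\|^2,\nu)\le CR_\nu(\theta_qf_q)+2n(\theta_q-\theta)^2E(Y')^2=O(1).$$
Let $p$ be a prime dividing the reduced denominator of $\theta$. If $p\nmid Y'$, then $\|\theta Y'\|\ge c$. Hence $P(p\nmid Y')=O(1/\nu)$ for every test variable. By Lemma 2.4(i) this contradicts (1.2), and (4.4) is proved.

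By (4.3) and (4.4), for fixed $a$ and large $q$ we have $R_\nu(\theta f_q)\ge ca^2$ on $a/\sqrt n\le|\theta|\le T$. Apply Theorem 1.6 and (4.1), with $h=\delta$ and with $\max(T,1/\delta)$ in place of $T$. Since $n$ is polynomial in $\nu$,
$$\lim_{a\to\infty}\limsup_{q\to\infty}\sqrt n\int_{a/\sqrt n\le|\theta|\le T}|\psi(\theta)|\,d\theta=0.$$
Together with Lemma 2.3, this gives
$$s_q\int_{-T}^T\big|\psi(\theta)e(-n\mu\theta)-\exp(-2\pi^2s_q^2\theta^2)\big|\,d\theta\to0.\tag{4.5}$$
Part (i) follows from $P(S=z)=\int_{-1/2}^{1/2}\psi(\theta)e(-z\theta)\,d\theta$.

For (ii), let $H$ be continuous and integrable, with compactly supported Fourier transform. By (4.5) and Fourier inversion, uniformly in $z$,
$$s_qEH(S-z)-\phi\Big(\frac{z-n\mu}{s_q}\Big)\int H\to0.$$
The indicator of $[0,h]$ has majorants and minorants of this kind whose integrals are arbitrarily close to $h$ (see Vaaler (1985)). This proves (ii). □

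**Proof of Theorem 1.5.** By Lemma 2.3, $s_q$ has order $\sqrt n$. For $z\ge1$, truncate $f$ at $z\sqrt n$. This changes $S$ with probability at most $Cn^{-1/2}z^{-3}$, and changes its mean by $O(1)$. Lemma 2.2 with $p=6$, applied to the truncated function, gives
$$P(|W|\ge z)\le C(z^{-6}+s_q^{-1}z^{-3}).\tag{4.6}$$

Take $\delta$ from (4.3). Choose a Schwartz function $H\ge0$ with $H\ge1$ on $[0,1]$ and Fourier transform supported in $[-\delta/2,\delta/2]$. Put
$$D(z)=s_qEH(s_q(W-z)).$$
By Theorem 1.6 and (4.3),
$$|D(z)|+|D'(z)|\le C\int_{|\theta|\le\delta/2}(s_q+s_q^2|\theta|)\,|\psi(\theta)|\,d\theta\le C.$$
Since $D$ is nonnegative and Lipschitz, for $z\ge2$ we have
$$D(z)^2\le C\int_z^\infty D(y)\,dy\le CP(W\ge z/2)+Cz^{-6}.$$
By (4.6), it follows that $D(z)\le C(1+z)^{-3}$ whenever $0\le z^3\le s_q$. In this range,
$$P(z\le W\le z+1/s_q)\le\frac{D(z)}{s_q}\le\frac C{s_q(1+z)^3}.$$
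If $z^3>s_q$, the same bound on the probability follows directly from (4.6). Covering $[z,z+h]$ by at most $hs_q+1$ intervals of length $1/s_q$ completes the proof. □
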